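# Quasiconcave generalized variational inequalities in Banach spaces: Hilbert structure and automatic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method of Su and Zhao for generalized variational inequalities in Banach spaces assumes that $x\mapsto\sup_{g\in G(x)}\langle g,y-x\rangle$ is quasiconcave for every $y$. We ask which spaces and mappings allow this. If the hypothesis holds on a ball, and $G$ is bounded and coercive on a smaller concentric sphere, then the space is isomorphic to a Hilbert space. If it holds on an open convex set in dimension at least three, and $G$ is upper semicontinuous and uniformly monotone, then $G$ is single-valued and locally $C^{1,\alpha}$ for every $\alpha<1$, and $G'(x)$ is coercive on $\ker G(x)$. The exponent $\alpha=1$ fails in general. Conversely, every $C^{1,1}$ mapping with this coercivity satisfies the hypothesis locally. For the same uniformly monotone mappings we deduce an error bound for the regularized quadratic penalty method.

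**Keywords:** Generalized variational inequality, quasiconcavity, monotone mapping, Hilbert space, regularity, penalty method.

**2020 MSC:** 47J20, 47H05, 46C15.

## 1. Introduction

The Ky Fan minimax inequality [2] is a standard route to existence theorems for variational inequalities. In infinite dimensions it requires weak semicontinuity, which is often obtained from a convexity assumption.

Let $X$ be a convex subset of a real Banach space $E$, and let $G:X\to2^{E^*}$ have nonempty, convex, weak* compact values. The generalized variational inequality (GVI) asks for $x^*\in X$ and $g^*\in G(x^*)$ such that
$$\langle g^*,y-x^*\rangle\ge0\quad\text{for all }y\in X.$$
Konnov [5, 6] studied penalty methods for such problems in finite dimensions. Su and Zhao [13] passed to reflexive Banach spaces with the help of their hypothesis $(A_3)$. For a single mapping it reads as follows.

**(Q)** For each $y\in X$, the function $\Psi(x,y)=\sup_{g\in G(x)}\langle g,y-x\rangle$ is quasiconcave in $x$ on $X$.

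Continuous affine monotone mappings satisfy (Q). *Which nonlinear mappings do, and in which Banach spaces?* To our knowledge, this question has not been studied.

The closest results that we know assume linearity or smoothness. Drivaliaris and Yannakakis [1] and Yannakakis [14] derive Hilbert structure from positive linear operators $E\to E^*$. Kwapień's theorem [7] derives it from a strongly convex function with a Lipschitz gradient. Ricceri [10] studies the function $x\mapsto\langle G(x),x-y\rangle$ on small balls, for $C^{1,1}$ mappings in Hilbert space. For gradients of smooth logarithmically homogeneous barriers, concavity of $\Psi(\cdot,y)$ is the "negative curvature" property of [3, 9]. As for regularity, monotone mappings in finite dimensions are generically single-valued [15] and almost everywhere differentiable [8], but they may have jumps.

The aim of this paper is to show that, on sets with interior, (Q) produces both the Hilbert structure and the smoothness.

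- Together with coercivity on one interior sphere, (Q) forces $E$ to be isomorphic to a Hilbert space. No continuity, monotonicity or reflexivity is assumed (Theorem 3.1).
- If $\dim E\ge3$, an upper semicontinuous, uniformly monotone mapping with (Q) is locally $C^{1,\alpha}$ for all $\alpha<1$, and $G'(x)$ is coercive on $\ker G(x)$ (Theorem 4.3).
- These necessary conditions become locally sufficient for (Q) when $\alpha=1$, but $C^{1,1}$ regularity is not necessary (Proposition 4.4).

Section 5 applies the second result to the regularized penalty method.

## 2. Preliminaries

All set-valued mappings have values as in the introduction. We write $B(v,R)$ for an open ball, $B_R=B(0,R)$, and $|\cdot|$ for the Euclidean norm. Put
$$f_y(x)=-\Psi(x,y)=\min_{g\in G(x)}\langle g,x-y\rangle .$$
Thus (Q) says that each $f_y$ is quasiconvex, and $f_y(y)=0$. If $J$ is a bounded linear injection into $E$, then the *restriction* $\xi\mapsto J^*G(x+J\xi)$ inherits (Q). We shall mostly restrict to planes.

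**Definition 2.1.** Let $c>0$. A mapping $G$ on a ball $B_R$ of a normed plane is *$c$-radial* if, for all $x$ outside a meagre set,
$$G(x)=[1,\lambda(x)]\,g(x),\qquad g(x)\ne0,\qquad \langle g(x),x\rangle\ge c\|g(x)\|\|x\|.$$

**Lemma 2.2.** *Let $G$ satisfy (Q) on an open convex subset of a plane. Outside a meagre set, $G(x)$ lies in a ray issuing from $0$. If $G$ is monotone, then $G(x)$ is a singleton outside a meagre set.*

*Proof.* For a rational $q$ and a disc $W$ with rational centre and radius, let $S_{q,W}$ be the set of $x$ for which some $g_1,g_2\in G(x)$ satisfy $\langle g_1,h\rangle>q>\langle g_2,h\rangle$ for all $h\in W$. The sets $S_{0,W}$ cover the points where $G(x)$ is not in a ray. The sets $S_{q,W}$ cover those where it is not a singleton.

If $S_{q,W}$ is somewhere dense, it contains points $x$ and $x'=x+th$ with $t>0$ and $h\in W$. This is incompatible with monotonicity. For $q=0$ it is also incompatible with (Q), since the midpoint $y$ gives $f_y(x),f_y(x')<0=f_y(y)$. ∎

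**Lemma 2.3.** *Let $G$ satisfy (Q) on a ball $B_R$ of a normed plane, with $0\in G(0)$. Suppose that $0<r<R$, $c>0$ and*
$$\langle g,x\rangle\ge c\|g\|r>0\quad\text{whenever }\|x\|=r,\ g\in G(x).$$
*Then $G$ is $c'$-radial on $B_r$, where $c'=c(R-r)/(R+r)$.*

*Proof.* By separation, $Z=\{x:0\in G(x)\}$ equals $\bigcap_y\{f_y\le0\}$. So $Z$ is convex. It contains $0$ and misses the sphere of radius $r$, hence $Z\subset B_r$.

Call $z\notin\overline Z$ *regular* if $G(z)$ lies in a ray. Then $G(z)=[1,\lambda]g(z)$ with $g(z)\neq0$. For $g\in G(x)$ put
$$K(x,g)=\{y\in B_R:\langle g,y-x\rangle\ge0\}.$$
If $y\in K(x,g)$, then $f_y\le0$ on $\{x\}\cup Z$. Therefore
$$K(x,g)\subset K(z,g(z))\quad\text{for regular }z\in\operatorname{conv}(\{x\}\cup Z).\tag{2.1}$$
Taking $x=z+\epsilon(z-a)$, which belongs to $K(x,g)$, gives $\langle g(z),z-a\rangle\ge0$ for regular $z$ and $a\in Z$.

We claim that $Z$ has empty interior. Suppose not. Consider a *tangent* of $\overline Z$, that is, a line which is the only supporting line at some $a\in\partial Z$. Let $P$ be its open outer half-plane and let $x\in P\cap B_R$. By Lemma 2.2 there are regular points $z_j\to a$ in $P\cap\operatorname{conv}(\{x\}\cup Z)$. The directions of $g(z_j)$ converge to the outer normal at $a$. Hence (2.1) gives $K(x,g)\subset\overline P$ for all $g\in G(x)$.

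If two distinct tangents met at $p\in B_R$, we could let $x\to p$ within $P_1\cap P_2$. The sets $K(x,g)$ contain half-discs of fixed radius centred at $x$. In the limit we would obtain a half-disc centred at $p$ inside a wedge with vertex $p$ and angle less than $\pi$, which is impossible.

So distinct tangents do not meet in $B_R$. But $\overline Z$ is the intersection of its tangent half-planes [12, Theorem 18.8]. It therefore contains the whole chord that a tangent cuts from $B_R$. This contradicts $Z\subset B_r$ and proves the claim.

Consequently the non-regular points form a meagre set. Let $z=tx$ be regular, with $\|x\|=r$ and $0<t<1$, and put $s=(R-r)/(2r)$. For $g\in G(x)$, the set $K(x,g)$ contains $B((1+s)x,csr)$. By (2.1),
$$(1+s-t)\langle g(z),x\rangle\ge csr\|g(z)\|.$$
Since $s/(1+s)=(R-r)/(R+r)$, the lemma follows. ∎

The next estimate concerns the cosine of a linear operator; compare [14].

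**Lemma 2.4.** *Let $F$ be a normed plane and $c>0$. If an invertible linear map $A:F\to F^*$ satisfies*
$$\langle Ah,h\rangle\ge c\|Ah\|\|h\|\quad\text{for all }h,\tag{2.2}$$
*then $\langle Ah,h\rangle\ge(c/5)^2\|A\|\|h\|^2$ for all $h$.*

*Proof.* Assume $\|A\|=\|Au\|=\|u\|=\|h\|=1$, and write $\langle Ah,h\rangle=\epsilon^2$ with $\epsilon>0$. Then $\|Ah\|\le\epsilon^2/c$. For one choice of sign, $z=h\pm\epsilon u$ has norm at least $1$. The triangle inequality for the positive form $\langle A\cdot,\cdot\rangle$ gives
$$4\epsilon^2\ge\langle Az,z\rangle\ge c\|Az\|\ge c\epsilon-\epsilon^2.\qquad∎$$

We now show that blow-ups at a zero are linear. The passage from half-planes to a linear map is in the spirit of Kakutani and Mackey [4]. Here and in the two proofs that use this result, limits in $k$ are taken along a fixed free ultrafilter.

**Proposition 2.5.** *Let $F$ be a normed plane. Let $G_k$ satisfy (Q) and be $c$-radial on $B_{R_k}\subset F$, where $R_k\to\infty$. Then there are $M_k>0$, a dense set $\Omega$ and an invertible $A$ satisfying (2.2) such that*
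$$\lim_k\frac{g_k(x)}{M_k}=Ax\quad(x\in\Omega),\qquad \lim_k\frac1{M_k}\min_{g\in G_k(x)}\langle g,x\rangle=\langle Ax,x\rangle\quad(x\in F).$$

*Proof.* Inequality (2.2) will follow from the first limit. To find $A$, we may therefore use a Euclidean norm and decrease $c$. Let $\Omega$ be the residual set of points $x\ne0$ that avoid all the exceptional sets. For $x\in\Omega$ put $n(x)=\lim g_k(x)/|g_k(x)|$. For $y\neq0$ put
$$U_y=\{x\in\Omega:\langle n(x),y\rangle>0\}.$$
Let $s_k=\sqrt{R_k}$. Suppose that $z,x_1,\dots,x_m\in\Omega$ and $z\in\operatorname{conv}\{x_i\}$. Applying (Q) with the test point $-s_ky$ gives, for large $k$,
$$\langle g_k(z),y+z/s_k\rangle\le\max\Big\{0,\ \max_i\langle g_k(x_i),y+x_i/s_k\rangle\Big\}.\tag{2.3}$$

*Step 1: half-planes.* If all $x_i$ lie in $U_y$, then (2.3) for $-y'$ gives $\langle n(z),y'\rangle\ge0$ for every $y'$ near $y$. Thus $z\in U_y$, and so $\Omega\cap\operatorname{conv}U_y=U_y$.

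Call $y$ *good* if $U_y\cup U_{-y}$ is dense. If $y$ is not good, then $n\perp y$ on the part of $\Omega$ in some rational disc. Each disc accounts for at most one line of vectors $y$. So all $y$ outside countably many lines are good.

For good $y$, the closed convex hulls of $U_y$ and $U_{-y}$ cover the plane and have disjoint interiors. They contain the cones of half-angle $\arcsin c$ about $y$ and $-y$, respectively. Hence they are opposite half-planes bounded by a line through $0$. We obtain a unit vector $w_y$ with $\langle w_y,y\rangle\ge c|y|$ such that
$$x\in\Omega,\quad\pm\langle w_y,x\rangle>0\quad\Longrightarrow\quad x\in U_{\pm y}.$$

*Step 2: comparable lengths.* Let $y$ be good, and let $x,z\in\Omega$ satisfy $0<\langle w_y,z\rangle<\langle w_y,x\rangle$. Then $z\in\operatorname{conv}(\{x\}\cup U_{-y})$, so (2.3) yields
$$\lim_k\frac{|g_k(z)|}{|g_k(x)|}\le\frac{\langle n(x),y\rangle}{\langle n(z),y\rangle}<\infty.\tag{2.4}$$
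Using also $-y$, we see that (2.4) holds whenever $\langle w_y,z\rangle/\langle w_y,x\rangle\in(0,1)$.

Choose good vectors $y_1,y_2$ with $|\langle w_{y_1},y_2\rangle|<c|y_2|$. Rescale $y_2$ so that $y_3=y_1+y_2$ is good, and write $w_i=w_{y_i}$. Both pairs $y_1,y_2$ and $w_1,w_2$ are independent. Remove the three lines $\ker w_i$ from $\Omega$.

For any $x,z\in\Omega$ there is $x'\in\Omega$ with
$$\frac{\langle w_1,z\rangle}{\langle w_1,x'\rangle}\in(0,1),\qquad\frac{\langle w_2,x'\rangle}{\langle w_2,x\rangle}\in(0,1).$$
Thus $\lim|g_k(z)|/|g_k(x)|<\infty$ for all $x,z\in\Omega$. Let $M_k$ be the value of $|g_k|$ at one fixed point of $\Omega$. Then $\Gamma(x)=\lim g_k(x)/M_k$ is finite and nonzero on $\Omega$.

*Step 3: linearity.* By (2.4) and Step 1, $\langle w_i,z\rangle<\langle w_i,x\rangle$ implies $\langle\Gamma(z),y_i\rangle\le\langle\Gamma(x),y_i\rangle$. The function
$$\psi_i(t)=\sup\{\langle\Gamma(x),y_i\rangle:x\in\Omega,\ \langle w_i,x\rangle<t\}$$
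is therefore finite and nondecreasing, and it has the sign of $t$ for $t\ne0$. Moreover, $\langle\Gamma(x),y_i\rangle=\psi_i(\langle w_i,x\rangle)$ whenever $\psi_i$ is continuous at $\langle w_i,x\rangle$. It follows that
$$\psi_1(\langle w_1,x\rangle)+\psi_2(\langle w_2,x\rangle)=\psi_3(\langle w_3,x\rangle)$$
on a dense set. The identity extends to all points where the three terms are continuous, so it holds almost everywhere.

This is a Pexider equation. Differentiate it, in the sense of distributions, along a nonzero $\tau\in\ker w_3$. In the coordinates $a=\langle w_1,x\rangle$, $b=\langle w_2,x\rangle$ we get
$$\langle w_1,\tau\rangle\psi_1'(a)+\langle w_2,\tau\rangle\psi_2'(b)=0 .$$
At least one coefficient is nonzero. Neither $\psi_1$ nor $\psi_2$ is constant, so both coefficients are nonzero and both derivatives are constant. Hence $\psi_i(t)=\lambda_it$ with $\lambda_i>0$ for $i=1,2$. Thus $\Gamma$ agrees on $\Omega$ with an invertible linear map $A$.

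*Step 4: the second limit.* Call this limit $\varphi(x)\in[-\infty,\infty]$. It is quasiconvex, it vanishes at $0$, and it agrees on $\Omega$ with the positive definite form $q(x)=\langle Ax,x\rangle$. Enclosing $x$ in small triangles with vertices in $\Omega$ gives $\varphi\le q$.

Let $x\ne0$ and $0<t<1$, and let $T$ be such a triangle with $0$ in its interior. Then $tx$ is interior to $\operatorname{conv}(\{x\}\cup T)$, so $q(tx)\le\max\{\varphi(x),\max_Tq\}$. Shrinking $T$ and letting $t\to1$ gives $\varphi(x)\ge q(x)$. ∎

## 3. Coercive mappings

We use the following coercivity condition.

**(C)** There are a ball $B(v,R)\subset X$ and numbers $0<r<R$, $c>0$ such that $\langle g,x-v\rangle\ge c\|g\|r>0$ whenever $\|x-v\|=r$ and $g\in G(x)$.

It holds, for instance, if $\|g\|\le M$ and $\langle g,x-v\rangle\ge\theta>0$ on that sphere.

**Theorem 3.1.** *Suppose that (Q) and (C) hold. Then:*

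(i) *for each $g_0\in G(v)$, the subspace $H=\ker g_0$ carries an inner product norm $\|\cdot\|_0$ with*
$$\frac{c(R-r)}{5(R+r)}\|h\|\le\|h\|_0\le\|h\|;$$

(ii) *$E$ is isomorphic to a Hilbert space.*

*Proof.* We may assume $v=0$ and $\dim H\ge2$. Let $\Pi\subset H$ be a plane. The restriction $G_\Pi$ has a zero at the origin, so it is $c'$-radial on $B_r\cap\Pi$ by Lemma 2.3. Apply Proposition 2.5 to $G_k(x)=G_\Pi(x/k)$. We obtain an invertible $A_\Pi$, satisfying (2.2) with $c'$, such that
$$\lim_k\frac{f_0(h/k)}{f_0(h'/k)}=\frac{\langle A_\Pi h,h\rangle}{\langle A_\Pi h',h'\rangle}\qquad(h,h'\in\Pi,\ h'\ne0).$$
The left side does not depend on $\Pi$.

Fix $e\in H\setminus\{0\}$ and define $q(h)=\lim f_0(h/k)/f_0(e/k)$. Every $h\in H$ shares a plane with $e$, so $q(h)$ is finite, and positive for $h\ne0$. On every plane $\Pi\subset H$, the function $q$ is a positive multiple of $\langle A_\Pi h,h\rangle$. Hence $\sqrt q$ is a norm satisfying the parallelogram law.

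By Lemma 2.4, $q(h)\ge(c'/5)^2q(h')$ for any two unit vectors of $H$. Normalizing $q$ proves (i). Assertion (ii) follows because $H$ is closed and has codimension at most one. ∎

For monotone mappings, the zero level of (Q) is already enough. Consider the following hypothesis.

**(M)** The set $X$ is nonempty and open, $G$ is upper semicontinuous from the norm to the weak* topology, and for every $t>0$,
$$\vartheta(t):=\inf\{\langle g-g',x-x'\rangle:\ g\in G(x),\ g'\in G(x'),\ \|x-x'\|\ge t\}>0 .$$

Such a mapping is locally bounded, as is every monotone mapping in the interior of its domain [11].

**Corollary 3.2.** *The following are equivalent:*

(a) *$E$ is isomorphic to a Hilbert space;*

(b) *some mapping on a ball of $E$ satisfies (M) and (Q);*

(c) *some mapping on a ball $X$ of $E$ satisfies (M) and has convex sets $\{x\in X:\Psi(x,y)\ge0\}$ for all $y\in X$.*

*Proof.* The Riesz map gives (a)⇒(b), and (b)⇒(c) is immediate.

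Assume (c) and $E\neq\{0\}$. Since $G$ has at most one zero, we can choose $x_0$ and $e$ with $\langle g,e\rangle>1$ for all $g\in G(x_0)$. This inequality, and a bound $\|g\|\le M$, persist on a ball $B(x_0,\rho)$. On that ball define
$$\tilde G(x)=\{g/\langle g,e\rangle:g\in G(x)\}.$$
Its values are convex and weak* compact. The associated functions satisfy $|\tilde f_y|\le2M\rho$, and
$$\tilde f_y(x)\le t\iff f_{y+te}(x)\le0 .$$
For small $\rho$, the points $y+te$ with $|t|\le2M\rho$ lie in $X$. Hence $\tilde G$ satisfies (Q).

Take $g_0\in G(x_0)$. If $x-x_0\in\ker g_0$ has norm $\rho/2$ and $\tilde g\in\tilde G(x)$, then $\langle\tilde g,x-x_0\rangle\ge\vartheta(\rho/2)/(M\|e\|)$. So Theorem 3.1 applies to the restriction of $\tilde G$ to $x_0+\ker g_0$, and (a) follows. ∎

**Remark 3.3.** For constant data with $X=E$ and $G$ bounded on bounded sets, hypothesis $(C_3)$ of [13] implies (C). In that situation, $(A_3)$ and $(C_3)$ confine the results of [13] to spaces isomorphic to Hilbert spaces. Corollary 3.2 also shows that the $p$-Laplacian on $W_0^{1,p}$ of a bounded domain violates (Q) on every ball, for $1<p<\infty$ and $p\ne2$.

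**Remark 3.4.** Interior points are needed. On the positive cone of $\ell_p$ with $1<p<2$, the coercive mapping $G(x)=(x_i^{p-1})$ satisfies (Q), because $\sum_i(x_i^p-y_ix_i^{p-1})$ is convex in $x$. Also, strict monotonicity cannot replace uniform monotonicity in Corollary 3.2, as $G(x)=(2^{-i}x_i)$ on $\ell_p$ shows.

## 4. Uniformly monotone mappings

Write $\Delta_hv(z)=v(z+h)+v(z-h)-2v(z)$. Expanding both sides verifies the identity
$$2\Delta_hv(z)=\Delta_{k+h}v(z)+\Delta_{k-h}v(z)-\Delta_kv(z+h)-\Delta_kv(z-h).\tag{4.1}$$

We first show that a nearly linear map which almost preserves collinearity is smooth. The proof is an iteration of Campanato type, combined with a discrete version of Marchaud's reduction from higher to lower differences. We work on a coset $\Lambda=a+\mathbb Q^2$ because single-valuedness is not yet known everywhere.

**Lemma 4.1.** *For each $\alpha\in(0,1)$ there are $\epsilon_0,K>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $v:\Lambda\cap B_2\to\mathbb R^2$ satisfy $|v|\le\epsilon$. Suppose that whenever $z,z\pm h\in\Lambda\cap B_2$, there is $s\in\mathbb R$ with*
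$$|\Delta_hv(z)+sd|\le\epsilon|h|(|d|+|s|),\qquad d=2h+v(z+h)-v(z-h).\tag{4.2}$$
*Then, for $z\in\Lambda\cap B_1$ and $h\in\mathbb Q^2$ with $|h|\le1$,*
$$|v(z+h)-v(z)|\le K\epsilon|h|,\qquad|\Delta_hv(z)|\le K\epsilon|h|^{1+\alpha}.$$

*Proof.* All points below lie in $\Lambda$ and all increments in $\mathbb Q^2$. Fix $z_0\in B_1$. For $t\le1$, let $V_t$ be the closed disc of radius $t$ about $z_0$, and put
$$\omega(t)=\sup_{z\pm h\in V_t}|\Delta_hv(z)|,\qquad\beta(t)=\sup_{z\in V_t}|v(z)-v(z_0)|.$$
Considering $z_0$, $z_0+h$ and $z_0+2h$ gives
$$2\beta(t)\le\beta(2t)+\omega(2t).\tag{4.3}$$

Let $N$ be a large power of $2$, let $\theta=1/(16N)$, and let $\epsilon\le\kappa\le1/3$. We claim that if $T\le1$ and $\beta(T)\le\kappa\theta T$, then
$$\omega(\theta T)\le(1024\theta^2+C_N\kappa)\,\omega(T)+C_N\epsilon T^2.\tag{4.4}$$
Here $C_N$ depends only on $N$; below, $C$ denotes absolute constants.

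Put $t=\theta T$. If $z\pm e\in V_T$ and $|e|\ge t$, the vector $d$ associated with $e$ satisfies $|d-2e|\le2\kappa|e|$. So (4.2) gives
$$|\Delta_ev(z)+2se|\le3\kappa|s||e|+3\epsilon T^2 .$$
It follows that $|s||e|\le\omega(T)+3\epsilon T^2$, and then
$$\operatorname{dist}(\Delta_ev(z),\mathbb Re)\le\sigma:=3\kappa\omega(T)+6\epsilon T^2.\tag{4.5}$$

Let $t\le|h|\le4t$, and let $h'$ be $h$ rotated through a right angle. Denote by $v_1,v_2$ the orthonormal components of $v$ along $h,h'$. By (4.5), on $V_{T-Ct}$ we have
$$|\Delta_hv_2|\le\sigma,\qquad|\Delta_{h'}v_1|\le\sigma,\qquad|\Delta_{h+h'}(v_1-v_2)|\le\sqrt2\,\sigma .$$
After enlarging $C$, we also have $|\Delta_h\Delta_{h+h'}v_1|\le10\sigma$ there.

Let $S,S'$ be the translations by $h,h'$, so that $\Delta_h=S^{-1}(S-1)^2$. Raise the identity $S-1=(SS'-1)-S(S'-1)$ to the fourth power. Every term on the right is divisible by $(SS'-1)^2$ or by $(S'-1)^2$. Thus
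$$\Delta_h^2=P_1\Delta_{h+h'}+P_2\Delta_{h'}$$
for fixed Laurent polynomials $P_1,P_2$ in $S,S'$. Applying $\Delta_h$ to this identity bounds $\Delta_h^3v_1$, and the bound on $\Delta_h^3v_2$ is immediate. Therefore $|\Delta_h^3v|\le C\sigma$ on $V_{T-Ct}$.

The operator $\Delta_{Nh}$ is a polynomial of degree $N$ in $\Delta_h$, beginning with $N^2\Delta_h+\frac1{12}N^2(N^2-1)\Delta_h^2$. Eliminating the quadratic term between $\Delta_{Nh}$ and $\Delta_{2Nh}$ gives
$$\Delta_h=\frac{4N^2-1}{3N^4}\Delta_{Nh}-\frac{N^2-1}{12N^4}\Delta_{2Nh}+Q_N(\Delta_h)\Delta_h^3,\qquad\deg Q_N\le2N-3 .$$
For $z\in V_t$ and $|j|\le2N$, the point $z+jh$ lies in $V_{9Nt}$, which is contained in $V_{T-Ct}$ for large $N$. Hence
$$|\Delta_hv(z)|\le2N^{-2}\omega(T)+C_N\sigma\qquad(z\in V_t,\ t\le|h|\le4t).$$
If now $z\pm h\in V_t$, use (4.1) with $2t\le|k|\le3t$. The last bound applies to all four terms, and (4.4) follows.

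Choose $N$, and then $\kappa$, so that $1024\theta^2+C_N\kappa\le\theta^{1+\alpha}/2$. Set
$$K_1=\max\{4,2C_N\theta^{-2}\},\qquad K_2=2+\frac{K_1\theta^{-2}}{1-2^{-\alpha}},\qquad\epsilon_0=\frac{\kappa\theta}{K_2}.$$
We prove by induction that $\omega(\theta^j)\le K_1\epsilon\theta^{j(1+\alpha)}$. This holds for $j=0$. If it holds up to $j$, then $\omega(t)\le K_1\theta^{-2}\epsilon t^{1+\alpha}$ for $\theta^j\le t\le1$. Summing (4.3) over dyadic scales gives
$$\beta(\theta^j)\le K_2\epsilon\theta^j\le\kappa\theta^{j+1}.$$
So (4.4) applies with $T=\theta^j$ and gives the bound for $j+1$. The lemma follows with $K=2K_2$. ∎

**Lemma 4.2.** *For $c\in(0,1]$ and $\alpha\in(0,1)$ there is $R=R(c,\alpha)\ge3$ with the following property. Let $G$ be monotone and $c$-radial, and satisfy (Q), on the Euclidean disc $B_R$. Then $G$ is single-valued on $B_{1/2}$, and there is $m>0$ such that, for $x,x',x\pm h\in B_{1/2}$,*
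$$|G(x)-G(x')|\le2m|x-x'|,\qquad|\Delta_hG(x)|\le m|h|^{1+\alpha},$$
$$\langle G(x)-G(x'),x-x'\rangle\ge\frac{c^2m}{50}|x-x'|^2 .$$

*Proof.* Otherwise there are counterexamples $G_k$ on $B_k$. By Proposition 2.5, after dividing by constants, $g_k\to A$ on a dense set $\Omega$, with $\|A\|=1$. Lemma 2.4 gives $\langle Ah,h\rangle\ge c^2|h|^2/25$.

We first check that
$$\eta_k:=\sup\{|g-Ax|:x\in B_2,\ g\in G_k(x)\}\to0 .$$
Given $\delta\in(0,1)$, take a finite $\delta/2$-net of $B_3$ in $\Omega$. Write $g-Ax=|g-Ax|e$ with $|e|=1$, and take a net point $z$ within $\delta/2$ of $x+\delta e$. Monotonicity gives
$$\tfrac\delta2|g-Ax|\le\langle g_k(z)-Ax,z-x\rangle\le2\delta\big(|g_k(z)-Az|+2\delta\big).$$
Thus $\lim\eta_k\le8\delta$, as required.

By Lemma 2.2 and Baire's theorem, there is a coset $\Lambda$ on which every $G_k$ is single-valued. Fix $k$ with $\eta_k\le1$, and write $g$ for $G_k|_\Lambda$. Let $z,z\pm h\in\Lambda\cap B_2$ and $g_\pm=g(z\pm h)$. By (Q), the convex set
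$$\{(f_y(z+h)-f_y(z),\ f_y(z-h)-f_y(z)):y\in B_k\}$$
misses the open negative quadrant. Separation gives $s\in[-1,1]$ such that
$$(1+s)f_y(z+h)+(1-s)f_y(z-h)\ge2f_y(z)\quad\text{for all }y\in B_k .$$
With $y=z+w$ and $|w|\le k-2$, this reads
$$\langle\Delta_hg(z)+s(g_+-g_-),w\rangle\le\langle g_+-g_-,h\rangle+s\langle g_++g_-,h\rangle .$$
Since $|g_\pm|\le3$ and $\|A^{-1}\|\le25/c^2$, the function $v=A^{-1}g-\mathrm{id}$ satisfies $|v|\le\epsilon_k$ and (4.2), with
$$\epsilon_k=25c^{-2}\max\{\eta_k,\,6/(k-2)\}\to0 .$$

For a suitable $k$, Lemma 4.1 now gives the three inequalities on $\Lambda\cap B_{1/2}$ with $m=1$. They pass to the continuous extension $\bar g$ of $g$. If $x\in B_{1/2}$ and $g'\in G_k(x)$, then $\langle\bar g(z)-g',z-x\rangle\ge0$ for all $z\in B_{1/2}$. Letting $z\to x$ from every direction gives $g'=\bar g(x)$. So $G_k$ is not a counterexample. ∎

Every point is close to a zero of the restrictions to suitable planes. This allows us to apply Lemma 4.2 at points where $G$ itself does not vanish.

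**Theorem 4.3.** *Suppose that $\dim E\ge3$ and that (M) and (Q) hold. Then:*

(i) *$G$ is single-valued and Fréchet differentiable, and $G'$ is locally $\alpha$-Hölder continuous for every $\alpha\in(0,1)$;*

(ii) *for each $x_0\in X$ there is $\gamma>0$ such that*
$$\langle G'(x_0)h,h\rangle\ge\gamma\|h\|^2\quad\text{whenever }\langle G(x_0),h\rangle=0.$$

*Proof.* Fix $\alpha$, $x_0$ and $g_0\in G(x_0)$. Choose $r,M>0$ so that $G$ is bounded by $M$ on $B(x_0,8r)\subset X$. Put
$$c=\min\Big\{1,\frac{\vartheta(r/4)}{2Mr}\Big\},\qquad R=R(c/3,\alpha),\qquad t=\frac r{4R}.$$
Choose $\delta\in(0,t/8)$ with $(2M+t)\delta<\vartheta(t/8)$.

*Step 1: estimates on planes.* Call a linear map $J:\mathbb R^2\to E$ *admissible* if
$$|\xi|/4\le\|J\xi\|\le2|\xi|\quad\text{for all }\xi,\qquad|J^*g_0|\le\delta.$$
For such $J$ and $\|x-x_0\|\le\delta$, consider $G_{x,J}(\xi)=J^*G(x+J\xi)$ on $B_{3r}$. It satisfies (Q), is bounded by $2M$, and satisfies (M) with modulus at least $\vartheta(\cdot/4)$.

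If $|\xi|=t$ and $g\in G(x+J\xi)$, then
$$\langle J^*g,\xi\rangle\ge\langle g-g_0,x+J\xi-x_0\rangle-2M\delta-t\delta\ge\vartheta(t/8)-(2M+t)\delta>0 .$$
By Kakutani's fixed point theorem, the GVI for $G_{x,J}$ on the closed disc of radius $t$ has a solution $\xi_0$. The last inequality places $\xi_0$ in the interior, so $0\in G_{x,J}(\xi_0)$.

Apply Lemma 2.3 about $\xi_0$, with radii $r$ and $2r$. It shows that $G_{x,J}$ is $c/3$-radial about $\xi_0$ on $B(\xi_0,r)$. After scaling, Lemma 4.2 applies on $B(\xi_0,2t)$, which contains $\{|\xi|\le t\}$.

Compare the two points $\xi_0\pm(t,0)$. The bound $2M$ and the last inequality of Lemma 4.2 bound $m$ from above. The modulus $\vartheta$ and the first inequality bound $m$ from below. Both bounds are independent of $x$ and $J$. Consequently, for $|\xi|\le t$, the mapping $G_{x,J}$ is single-valued and, with a uniform constant $C$,
$$\begin{gathered}|G_{x,J}(\xi)-G_{x,J}(0)|\le C|\xi|,\qquad|\Delta_\xi G_{x,J}(0)|\le C|\xi|^{1+\alpha},\\ \langle G_{x,J}(\xi)-G_{x,J}(0),\xi\rangle\ge|\xi|^2/C.\end{gathered}\tag{4.6}$$

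*Step 2: estimates in $E$.* Let $\Sigma=\{h:|\langle g_0,h\rangle|\le\delta\|h\|/2\}$. Take a unit vector $h\in\Sigma$ and a norming functional $h^*$. Since $\dim E\ge3$, there is a unit vector $k\in\ker g_0\cap\ker h^*$. Then $\|ah+bk\|\ge\max\{|a|,|b|/2\}$. Hence
$$J(a,b)=ah+b(k+w)$$
is admissible whenever $\|w\|\le\min\{1/10,\delta/(2M)\}$.

The second coordinate of $G_{x,J}(s,0)$ is $\langle G(x+sh),k+w\rangle$, and $w$ ranges over a ball of fixed radius. It follows that $G$ is single-valued near $x_0$ and that
$$\|G(x+h)-G(x)\|\le C\|h\|,\qquad\|\Delta_hG(x)\|\le C\|h\|^{1+\alpha}\tag{4.7}$$
for $\|x-x_0\|\le\delta$ and $h\in\Sigma$ with $\|h\|\le t$.

For an arbitrary small $h$, choose $k\in\ker g_0$ with $\|k\|=(1+2M/\delta)\|h\|$. Then $k$ and $k\pm h$ lie in $\Sigma$. Writing $h=(h+k)-k$ and using (4.1), we extend (4.7) to all small $h$ and all $x$ near $x_0$.

*Step 3: the derivative.* By (4.7), consecutive terms of the sequence $2^j(G(x+2^{-j}h)-G(x))$ differ by at most $C2^{-j\alpha}\|h\|^{1+\alpha}$. Its limit $L_x(h)$ therefore exists, and for small $h$ it satisfies
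$$\|G(x+h)-G(x)-L_x(h)\|\le C\|h\|^{1+\alpha}.$$
By (4.7) again, $L_x$ is Lipschitz, $L_x(0)=0$, and $L_x(h)+L_x(h')=2L_x((h+h')/2)$. So $L_x$ is bounded and linear, and $L_x=G'(x)$.

Now expand $G(x+h)-G(x)$ about both $x$ and $x'$, with $\|h\|=\|x-x'\|$. This gives $\|G'(x)-G'(x')\|\le C\|x-x'\|^\alpha$, which proves (i).

Assertion (ii) follows from the last inequality of (4.6), with $x=x_0$, a unit vector $h\in\ker g_0$, $\xi=(s,0)$ and $s\to0$. ∎

The theorem has a near converse, and its Hölder range is optimal. Part (i) below is in the spirit of Ricceri's small-ball argument [10].

**Proposition 4.4.**

(i) *Let $G$ be $C^{1,1}$ near $x_0$, and let $G'(x_0)$ be coercive on $\ker G(x_0)$. Then (Q) holds on every sufficiently small ball about $x_0$.*

(ii) *Let $e$ be a unit vector in a Hilbert space of dimension at least two, and put*
$$G(x)=e+x+\langle e,x\rangle\,x\log\|x\|,\qquad G(0)=e.$$
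*Then (M) and (Q) hold on a small ball about $0$, but $G'$ is not Lipschitz in any neighbourhood of $0$.*

*Proof.* In a ball of radius $\rho$, consider $\varphi(t)=\langle G(x),x-y\rangle$ along a chord $x=a+th$, with $\|h\|=1$. Then
$$\varphi'=\langle G(x),h\rangle+\langle G'(x)h,x-y\rangle .$$

(i) If $\varphi'$ has no zero, then $\varphi$ is monotone. Otherwise $\langle G(x_0),h\rangle=O(\rho)$, so $h$ is within $O(\rho)$ of $\ker G(x_0)$. The difference quotients of $\varphi'$ then equal $2\langle G'(x_0)h,h\rangle+O(\rho)$, which is positive for small $\rho$. Thus $\varphi$ is convex.

(ii) We have $G'(x)=I+O(\|x\|\,|\log\|x\||)$, which gives (M). For $x\ne0$,
$$G''(x)[h,h]=2\langle e,h\rangle h\log\|x\|+O(1).$$
At a zero of $\varphi'$ we have $\langle h,x-y\rangle=-\langle e,h\rangle+O(\|x\|\,|\log\|x\||)$. Hence, at such a point,
$$\varphi''=2+2\langle e,h\rangle^2\,|\log\|x\||+O(\rho\log^2\rho)>0 .$$
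On a chord avoiding $0$, every critical point of $\varphi$ is thus a strict local minimum, so $\varphi$ is quasiconvex. The remaining chords follow by continuity. Finally, $G'(te)h=(1+t\log t)h$ for $h\perp e$ and $t>0$. ∎

**Remark 4.5.** In finite dimensions, strict monotonicity and upper semicontinuity imply (M) locally, by compactness. They therefore suffice in Theorem 4.3. The following examples mark the limits of that theorem.

- The mapping $G(x)=[1,2]x$ satisfies (Q) and (C) in Hilbert space, so (M) cannot be replaced by (C).
- The mapping $G(x)=(x_1,x_2,1+x_3^3)$ satisfies (M) and (Q) near $0$, so coercivity in (ii) need not hold on the whole space.
- The mapping $G=\partial(x^2/2+|x|)$ shows that the theorem fails in dimension one.

We leave dimension two open.

## 5. Regularized penalty method

Let $D\subset X$ be nonempty, closed and convex, and let $x^*$ solve the GVI for $G$ on $D$. We assume the following.

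**(P)** The sets $X_k$ satisfy $D\subset X_k\subset X$. The function $P:E\to\mathbb R$ vanishes on $D$, and $P\ge\operatorname{dist}(\cdot,D)^2$. The function $\mu:E\to\mathbb R$ is convex and continuous. The positive parameters satisfy $\tau_k\to\infty$ and $\varepsilon_k\to0$.

As in [13, Section 4], consider points $x^k\in X_k$ for which some $g^k\in G(x^k)$ satisfies
$$\langle g^k,v-x^k\rangle+\tau_k[P(v)-P(x^k)]+\varepsilon_k[\mu(v)-\mu(x^k)]\ge0\quad\text{for all }v\in X_k.\tag{5.1}$$

**Theorem 5.1.** *Suppose that $\dim E\ge3$ and that (M), (Q) and (P) hold. Then every sequence of solutions of (5.1) satisfies*
$$\|x^k-x^*\|=O\big(\varepsilon_k+\tau_k^{-1/2}\big).$$

*Proof.* By Theorem 4.3, $G$ is single-valued. Put $b=G(x^*)$ and
$$\Theta(h)=\langle G(x^*+h)-b,h\rangle+|\langle b,h\rangle| .$$
Both terms are nonnegative. For small $h$, Theorem 4.3 bounds the first from below by a positive multiple of $\|h\|^2$ when the direction of $h$ is close to $\ker b$. In the other directions, the second is at least a positive multiple of $\|h\|$. Since $\Theta(sh)/s$ is nondecreasing in $s>0$, there is $\gamma>0$ with
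$$\Theta(h)\ge\gamma\min\{\|h\|^2,\|h\|\}\quad\text{whenever }x^*+h\in X .$$

Let $h=x^k-x^*$ and $d=\operatorname{dist}(x^k,D)$, and let $L$ be the norm of a subgradient of $\mu$ at $x^*$. Taking $v=x^*$ in (5.1) gives
$$\langle G(x^k),h\rangle+\tau_kd^2\le\varepsilon_kL\|h\|.$$
Since $x^*$ solves the GVI on $D$, we have $\langle b,h\rangle\ge-\|b\|d$. Therefore
$$|\langle b,h\rangle|\le\langle b,h\rangle+2\|b\|d\le\langle b,h\rangle+\tau_kd^2+\|b\|^2/\tau_k .$$
Combining these estimates yields
$$\gamma\min\{\|h\|^2,\|h\|\}\le\varepsilon_kL\|h\|+\|b\|^2/\tau_k .$$
For large $k$ this forces $\|h\|\le1$, and the stated bound follows. ∎

**Remark 5.2.** The exponents do not depend on the modulus $\vartheta$, and this is due to (Q). In a Hilbert space take $D=X=E$, $G(x)=\|x\|^mx$ with $m>0$, and $\mu(x)=\|x-e\|^2/2$ with $e\ne0$. Then (M) holds, but the error has order $\varepsilon_k^{1/(m+1)}$, however large $\tau_k$ is.
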